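\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{stassumption}{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\nL}[1]{\lVert #1\rVert_{L^2}}

\title{\LARGE\bf Shuffling the players accelerates forward-backward\\ generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
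\maketitle

\begin{abstract}
We show that the order in which the players move is, by itself, a source of acceleration in equilibrium seeking. In strongly monotone games with condition number $\kappa$, pseudo-gradient play needs order $\kappa^2$ updates per player if the players move simultaneously, independently at random, or in a fixed cycle. We prove that drawing a new random order in every round lowers this to $\kappa^{3/2}$, up to a logarithmic factor in the number of players. The result is global and covers general-sum games with convex local constraints and affine coupling constraints. It holds whenever the curvature of each cost in the player's own strategy depends weakly on the rivals, in particular for all quadratic games. With one more local gradient evaluation and no further communication, the exponent $3/2$ is attained in every strongly monotone Lipschitz game. We also prove that no rule for ordering the gradient steps within the rounds improves this exponent, and that our bound is sharp in the communication latency and in the curvature coupling.
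\end{abstract}

\section{Introduction}
\subsection{Motivation and literature overview}
Selfish agents that share limited resources, as in power grids and networked markets, are commonly modeled by a generalized game, whose operating point is a \emph{generalized Nash equilibrium} (GNE). A standard distributed way to compute one is the preconditioned forward-backward splitting of Yi and Pavel \cite{YP19}. Asynchronous versions, built on the ARock framework \cite{ARock}, were given in \cite{YP18} and by Cenedese, Belgioioso, Grammatico and Cao \cite{CBGC19,CBGC21}, who moved the auxiliary variables from the edges to the nodes.

One reason to abandon simultaneous updates is the hope of converging faster, but the guarantees do not show such a gain. For an $\alpha$-strongly monotone, $\ell$-Lipschitz pseudo-gradient, both the synchronous and the asynchronous algorithm of \cite{CBGC19} require a step size below $2\alpha/\ell^2$. This costs order $\kappa^2$ updates per agent, where $\kappa=\ell/\alpha$. Yet in the simulations of \cite{CBGC19} an alphabetic order outperforms a random one, and the authors observe that better mixing of the updates gives faster convergence. We ask which kind of mixing helps, and by how much.

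In this paper, we answer both questions. We let every agent move once per round, at an independent uniformly distributed time, using the latest strategies it has received. For quadratic games with $N\ge3$ players and a common step size, the worst-case number of updates per agent that reduces the error by a constant factor is as follows, up to a factor $O(\sqrt{\ln N})$.
\begin{center}
\begin{tabular}{lc}
\hline
simultaneous updates & $\kappa^2$\\
i.i.d.\ activation & at least $\kappa^2$\\
fixed (alphabetic) order & at least $\kappa^2$\\
new random order in each round & $\kappa^{3/2}$\\
best possible order in each round & $\kappa^{3/2}$\\
\hline
\end{tabular}
\end{center}
The main results are the last two lines. The upper bound (Theorem~\ref{th:upper}) holds for nonlinear games with local and coupling constraints, and uses node variables only. The lower bound (Theorem~\ref{th:barrier}) holds even for a scheduler that knows the game and the state.

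The closest earlier results concern unconstrained two-player zero-sum games. There, alternating updates have local complexity $O(\kappa)$ \cite{ZWLG22} and global complexity $O(\kappa^{3/2})$, against $\Theta(\kappa^2)$ for simultaneous ones \cite{LCY24}. The table shows that a fixed order loses this advantage in general games, and that shuffling restores it. Cyclic and shuffled updates for fixed-point problems are analyzed in \cite{CWY17} as perturbations of the full update. In coordinate descent, random permutations have been studied for quadratic costs \cite{SLY20}, and are proved to beat i.i.d.\ sampling for special Hessians \cite{GOVW20,KLY25}. We are not aware of an earlier result in which sampling the blocks without replacement improves the exponent of $\kappa$. Reshuffling the \emph{data} of a finite-sum game \cite{DSM22,Hu26} is a different mechanism, which reduces sampling noise. Finally, extragradient and extrapolation methods reach $O(\kappa)$, see \cite{Kor76,LCY24}, by means of a second exchange of strategies or of stored past iterates. Our subject is what the order of play achieves without these.

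\subsection{Structure of the paper}
Section~\ref{sec:problem} defines the game. Section~\ref{sec:alg} presents the shuffled algorithm and its rate, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:example} discusses Cournot competition, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Notation}
\subsection{Basic notation}
We write $\nr{\cdot}$ for the Euclidean and the spectral norm, and $\nr{v}_M^2=\ip{v}{Mv}$. The symbols $\col$, $\diag$ and $\otimes$ denote stacking, block-diagonal composition and the Kronecker product. For a random vector, $\nL{v}=(\bE\nr{v}^2)^{1/2}$. For a sequence, $\Delta v^k=v^{k+1}-v^k$. We identify $\bC$ with $\bR^2$, with inner product $\re(\bar vw)$.

\subsection{Operator-theoretic notation}
For a closed convex set $S$, $\proj_S$ is the projection and $N_S$ the normal cone. A map $F$ is $\alpha$-strongly monotone if $\ip{F(x)-F(y)}{x-y}\ge\alpha\nr{x-y}^2$ for all $x,y$ in its domain.

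\section{Problem Formulation}\label{sec:problem}
\subsection{Mathematical formulation}
There are $N\ge2$ agents. Given the strategies $x_{-i}$ of the others, agent $i$ solves
\begin{equation}\label{eq:game}
\min_{x_i\in\Omega_i} f_i(x_i,x_{-i})\quad\text{s.t.}\quad \textstyle\sum_j(A_jx_j-b_j)\le0,
\end{equation}
where $\Omega_i\subseteq\bR^{n_i}$ and $b_j\in\bR^m$. Let $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$. The pseudo-gradient is $F=\col(F_1,\dots,F_N)$, with $F_i=\nabla_{x_i}f_i$.

\begin{stassumption}\label{as:mon}
Each $\Omega_i$ is nonempty, closed and convex, and each $f_i$ is convex and differentiable in $x_i$. On $\Omega$, the map $F$ is $\alpha$-strongly monotone and $\ell$-Lipschitz, with $\alpha>0$. We set $\kappa=\ell/\alpha$.
\end{stassumption}

One more number measures how much the rivals affect the curvature of an agent's cost.

\begin{definition}[Curvature coupling]\label{def:nu}
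The game has curvature coupling at most $\nu\in[0,1]$ if there are convex functions $c_i$ on $\Omega_i$, with $\ell$-Lipschitz gradients, such that $x_i\mapsto F_i(x_i,x_{-i})-\nabla c_i(x_i)$ is $\nu\ell$-Lipschitz for all $i$ and $x_{-i}$.
\end{definition}

Every game qualifies with $\nu=1$ and $c_i=0$. We can take $\nu=0$ whenever $F_i(x)=\nabla c_i(x_i)+g_i(x_{-i})$, with possibly nonlinear $\nabla c_i$ and $g_i$. This includes all quadratic games.

\subsection{Variational GNE}
A variational GNE (v-GNE) is a point $x^*$ such that, for some $\lambda^\circ\in\bR^m_{\ge0}$,
\begin{equation}\label{eq:kkt}
\begin{split}
0&\in F(x^*)+A^\top\lambda^\circ+N_\Omega(x^*),\\
0&\in b-Ax^*+N_{\bR^m_{\ge0}}(\lambda^\circ).
\end{split}
\end{equation}
Such a point solves \eqref{eq:game} for all agents at once \cite{FFP07}, and it is unique by strong monotonicity.

\begin{stassumption}
System \eqref{eq:kkt} has a solution, as is the case under Slater's condition.
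\end{stassumption}

\section{Shuffled Distributed GNE Seeking}\label{sec:alg}
\subsection{Communication network}
The agents communicate over a connected undirected graph with neighbor sets $\mathcal N_i$, and $f_i$ depends only on $x_i$ and on the strategies of the neighbors of $i$. Let $E$ be the edge-by-node incidence matrix, Kronecker-multiplied by $I_m$, and let $L=E^\top E$, $\Lambda=\diag(A_i)$ and $\bar b=\col(b_i)$. By connectivity, the range of $E^\top$ consists of the vectors whose $N$ blocks sum to zero. Hence there is $\sigma^*$ with
\begin{equation}\label{eq:sigma}
\bar b-\Lambda x^*+E^\top\sigma^*=\mathbf 1\otimes(b-Ax^*)/N .
\end{equation}
We set $\lambda^*=\mathbf 1\otimes\lambda^\circ$.

An update becomes visible to the neighbors after a \emph{latency} $\varphi\in[0,1]$, and time is divided into rounds of length $1+\varphi$. In each round, agent $i$ wakes up once, at a time $t_i$ drawn uniformly from $[0,1]$, independently of the other agents and of the past. For round $k$ and $s\in[0,1]$, define the profile $x^k(s)$ by
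\[
x_j^k(s)=x_j^{k+1}\ \text{ if } t_j<s,\qquad x_j^k(s)=x_j^k\ \text{ otherwise}.
\]
Agent $i$ then observes $x^k(s_i)$, where $s_i=\max\{t_i-\varphi,0\}$. For $\varphi=0$ the agents move one after the other in a uniformly random order. For $\varphi=1$ they move, in effect, simultaneously. They share a clock, but nobody needs to know the order.

\subsection{Algorithm design}
Algorithm~\ref{alg} is the \emph{\underline{Sh}uffled \underline{G}N\underline{E} seeking algorithm with \underline{No}de variables} (Sh-GENO). Its \emph{plain} version uses the update formulas of SD-GENO \cite{CBGC19}, without relaxation, and differs from it only in reading the latest strategies. The \emph{corrected} version adds one local gradient evaluation and sends the same number of messages. The multipliers of the neighbors enter only through their sum, so two accumulators per node suffice to store them.

\begin{algorithm}[t]
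\DontPrintSemicolon
\textbf{Input:} $x^0\in\Omega$, $\lambda^0\ge0$, $z^0=0$, steps $\tau,\delta,\varepsilon>0$.\;
\textbf{Round $k$, agent $i$, at time $t_i$:}\;
\textbf{Reading:} $x_j^k(s_i)$ and $\lambda_j^k$ for $j\in\mathcal N_i$.\;
\textbf{Update:} $G_i^k=F_i(x^k(s_i))$\;
\If{corrected version}{
$\hat x_i=\proj_{\Omega_i}(x_i^k-\tau(G_i^k+A_i^\top\lambda_i^k))$\;
$G_i^k\leftarrow(1-s_i)G_i^k+s_iF_i(\hat x_i,x^k_{-i}(s_i))$\;}
$x_i^{k+1}=\proj_{\Omega_i}(x_i^k-\tau(G_i^k+A_i^\top\lambda_i^k))$\;
$z_i^{k+1}=z_i^k+\delta\sum_{j\in\mathcal N_i}(\lambda_i^k-\lambda_j^k)$\;
$\lambda_i^{k+1}=\proj_{\bR^m_{\ge0}}\big(\lambda_i^k+\varepsilon(A_i(2x_i^{k+1}-x_i^k)-b_i-2z_i^{k+1}+z_i^k)\big)$\;
\textbf{Writing:} send $x_i^{k+1}$ and $\lambda_i^{k+1}$ to $\mathcal N_i$.\;
\caption{Sh-GENO}\label{alg}
\end{algorithm}

Monotonicity concerns all the blocks $F_i$ evaluated at \emph{one} profile, whereas sequential agents evaluate them at $N$ different profiles. Under shuffling, these profiles have the same law, apart from each agent's own block. Monotonicity therefore applies in expectation, at a random profile whose mean, for $\varphi=0$, is essentially the midpoint of the round. On average a round acts like the implicit midpoint rule, which, unlike a forward step, does not amplify rotations. Representing a random order by independent uniform times is the device behind Owen's formula for the Shapley value \cite{Owen72}.

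To treat both versions together, we set
\[
\begin{array}{ll}
\text{plain:} & h=\sqrt{1+\ln N},\quad \nu,c_i\text{ as in Definition~\ref{def:nu}};\\
\text{corrected:} & h=2\sqrt N,\quad \nu=0,\ c_i=0\ \text{ for every game}.
\end{array}
\]
Let $\rho=\tau\ell$, $\bar s=\bE s_i=(1-\varphi)^2/2$, $F^*=F(x^*)$, $c(x)=\sum_ic_i(x_i)$ and
\[
B(x)=c(x^*)-c(x)-\ip{\nabla c(x)}{x^*-x}.
\]
Note that $0\le B(x)\le\frac\ell2\nr{x-x^*}^2$.

\begin{lemma}\label{lem}
Let $h\rho\le1/100$. Condition on the rounds before $k$, and write $x=x^k$, $x^+=x^{k+1}$, $G=G^k$, $u=x-x^*$ and $q=\nL{x^+-x}$. Then $\nL{G-F(x)}\le3\ell q$ and
\begin{align*}
\bE\ip{G-F^*}{x^+-x^*}\ge{}&\tfrac\alpha2\nr u^2-\bar s\,\bE[B(x^+)-B(x)]\\
&+(1-\bar s)\,\bE\ip{F(x)-F^*}{x^+-x}\\
&-(\nu+9h\rho)\ell\nr uq-5\ell q^2 .
\end{align*}
\end{lemma}

\subsection{Convergence of Sh-GENO}
\begin{theorem}\label{th:upper}
Let $\Gamma=h+\sqrt{h\kappa}+(\varphi+\nu)\kappa$, and suppose that
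\begin{equation}\label{eq:steps}
\tau\le\frac1{100\,\ell\,\Gamma},\qquad \varepsilon\big(\tau\nr\Lambda^2+\delta\nr L\big)\le\tau\ell .
\end{equation}
(i) The iterates $x^k$ of Algorithm~\ref{alg} converge almost surely to the v-GNE, and
\[
\sum_{k\ge1}\bE\nr{x^k-x^*}^2\le\frac{3Q_0}{\alpha},
\]
where $Q_0=\nr{x^0-x^*}^2/\tau+\nr{\sigma^*}^2/\delta+\nr{\lambda^0-\lambda^*}^2/\varepsilon$.

\noindent(ii) Without coupling constraints (and hence without $z,\lambda$),
\[
\bE\nr{x^k-x^*}^2\le2\,(1-\alpha\tau/2)^k\,\nr{x^0-x^*}^2 .
\]
\end{theorem}
\smallskip

Take the largest admissible $\tau$. In (ii), the bound falls by a factor $e$ every $200\kappa\Gamma$ rounds. In (i), for $\Lambda\ne0$, the choices $\varepsilon=\ell/(2\nr\Lambda^2)$ and $\delta=\tau\nr\Lambda^2/\nr L$ bound the total squared error by
\[
300\kappa\Gamma\Big(\nr{x^0-x^*}^2+\tfrac{\nr L}{\nr\Lambda^2}\nr{\sigma^*}^2+\tfrac{\nr\Lambda^2}{\ell^2}\nr{\lambda^0-\lambda^*}^2\Big).
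\]
Now let $\varphi\le\kappa^{-1/2}$. For the plain version, $\kappa\Gamma=O(\kappa^{3/2}\sqrt{\ln N})$ if $\nu\le\kappa^{-1/2}$. For the corrected version, $\kappa\Gamma=O(N^{1/4}\kappa^{3/2}+N^{1/2}\kappa)$ in every game that satisfies the standing assumptions. We have not optimized the numerical constants.

\section{Limits of Acceleration by Ordering}\label{sec:lower}
The lower bounds need no constraints. In this section each $\Omega_i$ is a whole space, so a plain update is $x_i\leftarrow x_i-\tau F_i$. We assume that $\kappa$ exceeds an absolute constant. Constant steps above $2/\ell$ diverge for $f_i=\frac\ell2\nr{x_i}^2$, so we only consider steps up to $2/\ell$.

\subsection{Arbitrary orders}
A \emph{sweep} is a round in which each agent makes one plain update, in some order. For every rival that has already moved, the agent may use either the old or the new strategy.

\begin{theorem}\label{th:barrier}
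There is an absolute constant $C$ with the following property. For all $N\ge2$ and weights $r_1,\dots,r_N>0$, there are a quadratic game satisfying Standing Assumption~\ref{as:mon} and a point $x^0\ne x^*$ such that
\[
\nr{x^k-x^*}^2\ge\tfrac18\,e^{-Ck/\kappa^{3/2}}\nr{x^0-x^*}^2\quad\text{for all }k,
\]
for every sequence of sweeps and every sequence $(\tau_k)$, where agent $i$ uses the step $r_i\tau_k\in(0,2/\ell]$ in round $k$.
\end{theorem}
\smallskip

The bound holds for each sequence separately. It therefore covers random and state-dependent choices of the orders and of $\tau_k$.

\subsection{Latency, curvature coupling and other schedules}
We say that a scheme has \emph{time constant} at least $\mathcal T$ on a class of games if some game in the class and some initial point give $\limsup_k(\bE\nr{x^k-x^*}^2)^{1/k}\ge e^{-1/\mathcal T}$.

\begin{theorem}\label{th:sharp}
For every constant step $\tau$, on the games with parameters $\alpha,\ell$ and curvature coupling at most $\nu$, plain Sh-GENO has time constant at least
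\[
c_0\big(\kappa^{3/2}+(\varphi+\nu)\kappa^2\big),
\]
where $c_0>0$ is an absolute constant.
\end{theorem}
\smallskip

Thus Theorem~\ref{th:upper}(ii) is sharp for the plain version in $\kappa$, $\varphi$ and $\nu$ jointly, up to a factor $O(\sqrt{\ln N})$. In particular, with a common step, the correction cannot be omitted in general nonlinear games. The case $\varphi=1$ recovers the known $\kappa^2$ bound for simultaneous play. Two lines of the table remain.

\begin{proposition}\label{prop}
For every common constant step and zero latency, plain updates have time constant at least $c_0\kappa^2$ on quadratic games in each of these cases:

\noindent(i) the agents are activated uniformly and independently, and $N$ activations count as one round;

\noindent(ii) $N\ge3$ and all rounds use the same order.
\end{proposition}

\section{Example: Networked Cournot Competition}\label{sec:example}
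Let firm $i$ supply $A_ix_i$ to $m$ markets with capacities $b$, at a smooth, strongly convex production cost $\pi_i(x_i)$. With prices $\bar P-DAx$,
\[
F_i(x)=\nabla\pi_i(x_i)-A_i^\top(\bar P-DAx)+A_i^\top D^\top A_ix_i .
\]
If $D+D^\top\succeq0$, the game is strongly monotone and $\nu=0$, so plain Sh-GENO has the accelerated guarantee. The simulations in \cite{CBGC19} use a diagonal $D$. That gives a potential game, where simultaneous play already tolerates steps of order $1/\ell$. Asymmetric cross-price effects in general destroy the potential, and this is where Theorem~\ref{th:upper} is of use.

\section{Conclusion}\label{sec:concl}
Reshuffling the players in every round lowers the worst-case complexity of forward-backward equilibrium seeking from $\kappa^2$ to $\kappa^{3/2}$, and no other way of ordering the sweeps lowers it further. The saving is in gradient evaluations and messages, and it is fully retained as long as the latency is at most a fraction $\kappa^{-1/2}$ of a round. We have not treated schedules in which some agents move more often than others. With coupling constraints we bound the total squared error, and an accelerated linear rate under a suitable regularity condition remains open.

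\appendix
\subsection*{Proof of Lemma~\ref{lem}}
\emph{Step 1: a reference round.} Let $\bar x=\proj_\Omega(x-\tau(F(x)+\Lambda^\top\lambda^k))$ and $d=\bar x-x$. Neither depends on the wake-up times. Let $\bar x(s)\in\Omega$ have block $\bar x_j$ if $t_j<s$, and block $x_j$ otherwise. Define
\[
\bar G_i=F_i(\bar x(s_i))=F_i(x_i,\bar x_{-i}(s_i))
\]
in the plain version, and
\[
\bar G_i=(1-s_i)F_i(x_i,\bar x_{-i}(s_i))+s_iF_i(\bar x_i,\bar x_{-i}(s_i))
\]
in the corrected one.

Let $s$ be a copy of $s_1$ that is independent of all the $t_j$, and put $y=\bar x(s)$. Since $s_i$ is independent of $(t_j)_{j\ne i}$,
\begin{equation}\label{eq:law}
(s_i,\bar x_{-i}(s_i))\ \text{ has the law of }\ (s,y_{-i})\ \text{ for all }i .
\end{equation}
Both $F_i(x_i,y_{-i})$ and $F_i(\bar x_i,y_{-i})$ are within $\ell\nr{d_i}$ of $F_i(y)$, and $\nr{F(y)-F(x)}\le\ell\nr d$. Hence, in both versions,
\begin{equation}\label{eq:Gbar}
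\nL{\bar G-F(x)}\le2\ell\nr d .
\end{equation}
Given $(s,y_{-i})$, the event $t_i<s$ has probability $s$. By \eqref{eq:law}, $\bE\bar G=\bE F(y)$ in the corrected version. In the plain version, $F_i(y)-F_i(x_i,y_{-i})$ is zero if $t_i\ge s$, and otherwise is within $\nu\ell\nr{d_i}$ of $\nabla c_i(\bar x_i)-\nabla c_i(x_i)$. So in both versions
\begin{equation}\label{eq:mean}
\nr{\bE\bar G-\bE F(y)+\bar s(\nabla c(\bar x)-\nabla c(x))}\le\bar s\nu\ell\nr d .
\end{equation}

\emph{Step 2: the actual round is close to the reference.} We claim that
\begin{equation}\label{eq:close}
\nL{G-\bar G}\le h\ell\nL{x^+-\bar x}+2\rho\ell\nr d .
\end{equation}
For the plain version, let $i$ be the $j$-th agent to wake up. Condition on the sorted list of all wake-up times and on the identities of the first $j-1$ agents, in order. This determines the profiles $x^k(s_i)$ and $\bar x(s_i)$, whose distance is at most $\nr{x^+-\bar x}$, while $i$ is uniform among the remaining $N-j+1$ agents. Therefore
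\[
\bE\nr{G_i-\bar G_i}^2\le\frac{\ell^2\,\bE\nr{x^+-\bar x}^2}{N-j+1}.
\]
Summing over $j$ gives \eqref{eq:close}. For the corrected version,
\begin{align*}
\nr{G_i-\bar G_i}&\le\ell\nr{x^+-\bar x}+\ell\nr{\hat x_i-\bar x_i},\\
\nr{\hat x_i-\bar x_i}&\le\rho\nr{x^+-\bar x}+\tau\nr{F_i(\bar x(s_i))-F_i(x)} .
\end{align*}
Then \eqref{eq:close} follows from Minkowski's inequality and the plain case of \eqref{eq:Gbar}.

Projections are nonexpansive, so $\nr{x^+-\bar x}\le\tau\nr{G-F(x)}$. With \eqref{eq:Gbar} and \eqref{eq:close}, this gives
\[
\nL{G-F(x)}\le\frac{2+2\rho}{1-h\rho}\,\ell\nr d\le2.05\,\ell\nr d .
\]
Hence $\nr d\le q+2.05\rho\nr d$, and so
\begin{equation}\label{eq:est}
\begin{aligned}
\nr d&\le1.1q,& \nL{G-F(x)}&\le3\ell q,\\
\nL{x^+-\bar x}&\le3\rho q,& \nL{G-\bar G}&\le6h\rho\ell q .
\end{aligned}
\end{equation}

\emph{Step 3: monotonicity at $y$.} We have $\bE(y-x)=\bar sd$, $\bE\nr{y-x}^2=\bar s\nr d^2$ and $\bar s\le\frac12$. Write $u=(y-x^*)-(y-x)$, and use $\nr{y-x^*}^2\ge\frac12\nr u^2-\nr{y-x}^2$ and $\alpha\le\ell$. This yields
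\[
\ip{\bE F(y)-F^*}{u}\ge\tfrac\alpha2\nr u^2-\bar s\ip{F(x)-F^*}{d}-\ell\nr d^2 .
\]
Combine this with \eqref{eq:mean}. Then replace $\bar x$ by $x^+$ in the two terms $\bar s\ip{F(x)-F^*}{\bar x-x}$ and $\bar s\ip{\nabla c(\bar x)}{u}$. By \eqref{eq:est}, each replacement costs at most $1.5\rho\ell\nr uq$ in expectation. Replacing $\bar G$ by $G$ costs at most $6h\rho\ell\nr uq$. By convexity of $c$,
\[
\ip{\nabla c(x^+)-\nabla c(x)}{u}\le B(x^+)-B(x).
\]
With $W=\bE\ip{F(x)-F^*}{x^+-x}$, we obtain
\begin{align*}
\bE\ip{G-F^*}{u}\ge{}&\tfrac\alpha2\nr u^2-\bar sW-\bar s\,\bE[B(x^+)-B(x)]\\
&-(\nu+9h\rho)\ell\nr uq-2\ell q^2 .
\end{align*}
Adding $\bE\ip{G-F^*}{x^+-x}\ge W-3\ell q^2$ completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:upper}}
\emph{Step 1: set-up.} As in \cite{CBGC19}, we use edge variables in the analysis only. Let $\sigma^0=0$ and $\sigma^{k+1}=\sigma^k+\delta E\lambda^k$, so that $z^k=E^\top\sigma^k$. Put $p=\col(x,\sigma)$, $K=[\Lambda,-E^\top]$, $M=\diag(\tau^{-1}I,\delta^{-1}I)$, $\tilde p=p-p^*$ and $\tilde\lambda=\lambda-\lambda^*$. By \eqref{eq:kkt} and \eqref{eq:sigma}, the affine functions
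\[
\psi(x)=\ip{F^*+\Lambda^\top\lambda^*}{x-x^*},\quad \xi(\lambda)=\ip{\bar b-Kp^*}{\tilde\lambda}
\]
are nonnegative for $x\in\Omega$ and $\lambda\ge0$. For all such $x,\lambda$ and all $\sigma$, the updates satisfy
\begin{align}
&\ip{M\Delta p^k+K^\top\tilde\lambda^k}{p-p^{k+1}}+\ip{G^k-F^*}{x-x^{k+1}}\notag\\
&\hspace{35mm}+\psi(x)-\psi(x^{k+1})\ge0,\label{eq:vp}\\
&\ip{\varepsilon^{-1}\Delta\lambda^k-K(\tilde p^{k+1}+\Delta p^k)}{\lambda-\lambda^{k+1}}\notag\\
&\hspace{35mm}+\xi(\lambda)-\xi(\lambda^{k+1})\ge0.\label{eq:vl}
\end{align}
Define the unconditional expectations
\begin{align*}
Q_k&=\bE[\nr{\tilde p^k}_M^2+\nr{\tilde\lambda^k}^2/\varepsilon],& U_k&=\bE\nr{x^k-x^*}^2,\\
P_k&=\bE\nr{\Delta p^k}_M^2,& X_k&=\bE\nr{\Delta x^k}^2,\\
Y_k&=\bE\nr{\Delta\lambda^k}^2/\varepsilon,& C_k&=\bE\ip{\tilde\lambda^k}{K\tilde p^k},\\
W_k&=\bE\ip{F(x^k)-F^*}{\Delta x^k},& B_k&=\bE B(x^k),
\end{align*}
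and $\Psi_k=\bE\psi(x^k)$, $\Xi_k=\bE\xi(\lambda^k)$. By \eqref{eq:steps},
\begin{equation}\label{eq:K}
|\ip{\lambda}{Kp}|\le\sqrt{\rho/\varepsilon}\,\nr\lambda\nr p_M\quad\text{for all }\lambda,p,
\end{equation}
and
\begin{equation}\label{eq:small}
h\rho\le10^{-2},\quad h\kappa\rho^2\le10^{-4},\quad(\varphi+\nu)\kappa\rho\le10^{-2}.
\end{equation}
In particular, $|C_k|\le Q_k/20$, $B_k\le\rho Q_k/2$ and $\ell X_k\le\rho P_k$.

\emph{Step 2: the energy inequality.} Add \eqref{eq:vp} at $p^*$ and \eqref{eq:vl} at $\lambda^*$, and take expectations:
\begin{multline*}
\tfrac12(\Delta Q_k+P_k+Y_k)-\Delta C_k-\bE\ip{\Delta\lambda^k}{K\Delta p^k}\\
+\Psi_{k+1}+\Xi_{k+1}+\bE\ip{G^k-F^*}{x^{k+1}-x^*}\le0 .
\end{multline*}
By \eqref{eq:K}, $\bE\ip{\Delta\lambda^k}{K\Delta p^k}\le\rho P_k+Y_k/4$. Lemma~\ref{lem} and the Cauchy--Schwarz inequality then give
\begin{multline}\label{eq:I}
\tfrac12\Delta Q_k-\Delta C_k-\bar s\Delta B_k+(\tfrac12-6\rho)P_k+\tfrac14Y_k\\
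+\Psi_{k+1}+\Xi_{k+1}+\tfrac\alpha2U_k+(1-\bar s)W_k\\
\le(\nu+9h\rho)\ell\sqrt{U_kX_k}.
\end{multline}

\emph{Step 3: two bounds on $W_k$.} The first is
\begin{equation}\label{eq:triv}
W_k\ge-\ell\sqrt{U_kX_k}.
\end{equation}
For the second, let $k\ge1$. Inequality \eqref{eq:vp} of round $k-1$, tested at $p^{k+1}$, gives
\begin{multline*}
\bE\ip{G^{k-1}-F^*}{\Delta x^k}\ge-\tfrac12(P_k+P_{k-1})-\Delta\Psi_k\\
-\bE\ip{\tilde\lambda^{k-1}}{K\Delta p^k}.
\end{multline*}
We have $\Delta C_k=\bE\ip{\tilde\lambda^k}{K\Delta p^k}+\bE\ip{\Delta\lambda^k}{K\tilde p^{k+1}}$. Together with \eqref{eq:vl} tested at $\lambda^k$, and with \eqref{eq:K}, this gives
\begin{align*}
&-\bE\ip{\tilde\lambda^{k-1}}{K\Delta p^k}\\
&\quad\ge-\Delta C_k+\Delta\Xi_k+Y_k+\bE\ip{\Delta\lambda^{k-1}-\Delta\lambda^k}{K\Delta p^k}\\
&\quad\ge-\Delta C_k+\Delta\Xi_k-\tfrac34\rho P_k-\tfrac12Y_{k-1}.
\end{align*}
By Lemma~\ref{lem}, $\nL{F(x^k)-G^{k-1}}\le4\ell\sqrt{X_{k-1}}$. So replacing $G^{k-1}$ by $F(x^k)$ costs at most $2\rho(P_k+P_{k-1})$, and
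\begin{multline}\label{eq:II}
W_k\ge-\Delta C_k-\Delta\Psi_k+\Delta\Xi_k\\
-(\tfrac12+3\rho)(P_k+P_{k-1})-\tfrac12Y_{k-1}.
\end{multline}

\emph{Step 4: the Lyapunov function.} Let $\theta=(\varphi+\nu)/8+24h\rho$, which is less than $\frac12$, and let $w=\frac12-\theta$. For $k\ge1$, set
\[
V_k=\tfrac12Q_k-(1+w)C_k-\bar sB_k+w\Xi_k+\tfrac14(P_{k-1}+Y_{k-1}).
\]
By Step 1, $V_k\ge\frac25Q_k$.

In \eqref{eq:I}, bound $wW_k$ by \eqref{eq:II} and $(1-\bar s-w)W_k$ by \eqref{eq:triv}. Note that $0\le1-\bar s-w\le\varphi+\theta$. Drop the nonnegative terms $\Psi_{k+1}-w\Delta\Psi_k$ and $\Xi_{k+1}$. With $\gamma=\varphi+\theta+\nu+9h\rho$, we get
\begin{multline*}
\Delta V_k\le-\tfrac\alpha2U_k+\gamma\ell\sqrt{U_kX_k}\\
+(8\rho-\tfrac\theta2)P_k+(2\rho-\tfrac\theta2)P_{k-1}.
\end{multline*}
Young's inequality gives $\gamma\ell\sqrt{U_kX_k}\le\frac\alpha4U_k+\gamma^2\kappa\rho P_k$. Since $\gamma=\frac98(\varphi+\nu)+33h\rho$, the Cauchy--Schwarz inequality gives
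\[
\gamma^2\le\theta\big(\tfrac{81}8(\varphi+\nu)+46h\rho\big).
\]
So $\gamma^2\kappa\rho\le\theta/9$ by \eqref{eq:small}. Also $8\rho\le\theta/3$. The total coefficient of $P_k$ is therefore negative, and
\begin{equation}\label{eq:dec}
V_{k+1}\le V_k-\tfrac\alpha4U_k-10\rho P_{k-1}\qquad(k\ge1).
\end{equation}

For $k=0$, use \eqref{eq:I}, \eqref{eq:triv} and $\ell\sqrt{U_0X_0}\le\frac\rho2(Q_0+P_0)$. This gives $V_1+wC_1\le0.57\,Q_0$. Since $w|C_1|\le Q_1/40\le V_1/16$, we have $V_1\le\frac23Q_0$.

\emph{Step 5: conclusion.} Summing \eqref{eq:dec} gives $\sum_{k\ge1}U_k\le3Q_0/\alpha$. In particular, $\sum_k\nr{x^k-x^*}^2$ is almost surely finite, which proves (i).

Without coupling constraints, $Q_k=U_k/\tau$ and $V_k\le U_k/(2\tau)+P_{k-1}/4$. Then \eqref{eq:dec} implies $V_{k+1}\le(1-\alpha\tau/2)V_k$. Hence $U_k\le\frac52\tau V_k\le\frac53(1-\alpha\tau/2)^{k-1}U_0$, and (ii) follows from $\alpha\tau\le10^{-2}$. \hfill$\blacksquare$

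\subsection*{Proof of Theorem~\ref{th:barrier}}
The symbols introduced from here on are independent of the previous proofs. All games have $x^*=0$. Agents that are not mentioned have cost $\frac\alpha2|x_i|^2$ and start at $0$.

\emph{Step 1: the game.} After relabeling and rescaling, agents $1$ and $2$ use the steps $r\tau_k$ and $\tau_k$, with $r\ge1$. Let $\bar\tau$ be the mean of $\tau_0,\dots,\tau_{k-1}$. Give agent $2$ a decoupled real coordinate $u$ with cost $\frac\alpha2u^2$. Since $\alpha\tau_j\le\frac12$,
\begin{equation}\label{eq:slow}
|u^k|\ge e^{-2\alpha\bar\tau k}|u^0| .
\end{equation}
If $r>\sqrt\kappa$, then $\bar\tau\le2/(\ell\sqrt\kappa)$, and this coordinate alone proves the claim. So let $r\le\sqrt\kappa$.

Let $\epsilon$ be a small absolute constant, fixed in Step 3. The $O(\cdot)$ constants in this proof are absolute and do not depend on $\epsilon$. Put
\[
a=\epsilon\ell/8,\quad\omega=2\sqrt r,\quad\beta=-1+\iu\omega,\quad\mu=r\alpha/a .
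\]
For large $\kappa$ we have $\mu\le1$. Give the two agents coordinates $x_1=\sqrt r\,y_1$ and $x_2=y_2$ in $\bC$, with costs
\[
f_i=a\big(\tfrac{1+\mu}2|y_i|^2+\re(\bar y_i\beta y_{3-i})\big),\qquad i=1,2 .
\]
On these coordinates $F$ is linear, has norm at most $5a\le\ell$, and
\[
\ip{F(x)}{x}=a\big(\mu\nr y^2+|y_1-y_2|^2\big)\ge\alpha\nr x^2 .
\]
Start from $y_1=y_2=1$ and $u^0=\sqrt{r+1}$, so that $u$ carries half of $\nr{x^0}^2$.

\emph{Step 2: one sweep.} Let $\eta=a\tau_j$ in round $j$, so that $\eta\omega^2\le\epsilon$. An update reads $y_i\leftarrow y_i-\eta((1+\mu)y_i+\beta y_{3-i})$. Set $o=1$ if agent $2$ uses the new $y_1$, $o=-1$ if agent $1$ uses the new $y_2$, and $o=0$ otherwise. Let $s=y_1+y_2$, $d=y_1-y_2$ and $\gamma_\pm=1+\mu\pm\beta$. The sweep maps $(s,d)$ to
\begin{align*}
s'&=(1-\eta\gamma_+)s+\tfrac12\eta^2\beta(o^2\gamma_+s+o\gamma_-d),\\
d'&=(1-\eta\gamma_-)d-\tfrac12\eta^2\beta(o\gamma_+s+o^2\gamma_-d).
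\end{align*}
Define $Z$ by $d/s=\gamma_+Z/4$, and put $v=o\eta$, $n=\eta+|Z|$ and $R=s'/s$. Then
\begin{align*}
R&=1-\eta\gamma_++\tfrac12o^2\eta^2\beta\gamma_++\tfrac18\eta v\beta\gamma_+\gamma_-Z,\\
R(Z'-Z)&=2\eta\beta(Z-v)-o^2\eta^2\beta(1+\mu)Z\\
&\qquad-\tfrac18\eta v\beta\gamma_+\gamma_-Z^2 .
\end{align*}
Suppose that $\omega|Z|\le3\epsilon$. Since $\beta$ and $\gamma_\pm$ are $O(\omega)$, we get $R=1+O(\eta\omega)\ne0$ and
\begin{equation}\label{eq:Z}
Z'=Z+2\eta\beta(Z-v)+O(\epsilon\eta n).
\end{equation}
For small $\epsilon$, this implies $|Z'|\le(1-\eta)|Z|+3\eta^2\omega$, and hence $\omega|Z'|\le3\epsilon$. As $Z=0$ initially, the supposition holds in every round.

Next, $|R|^2\ge|R_0|^2+2\re(\bar R_0(R-R_0))$, where $R_0=1-\eta\gamma_+$. Using $\gamma_+=\mu+\iu\omega$, $\re(\beta\gamma_+)=-\mu-\omega^2$ and $\gamma_+\gamma_-=1-\beta^2+O(\mu)$, we obtain
\begin{multline}\label{eq:R}
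|R|^2\ge1+(1-o^2)\eta^2\omega^2+o^2\eta^3\omega^2\\
+\tfrac14\eta v\,\re(\beta(1-\beta^2)Z)-O(\epsilon\omega^2\eta n^2+\mu\eta).
\end{multline}
Write $Z=X+\iu Y$, and note that $\beta(1-\beta^2)=-3\omega^2+\iu(\omega^3-2\omega)$. Bound the two terms containing $o^2$ from below by $\eta^3\omega^2$ in total, and apply $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. Here $t=O(\eta^2\omega^3n+\epsilon\omega^2\eta n^2+\mu\eta)$, so $t^2$ is absorbed by the error term. Thus
\begin{multline}\label{eq:logR}
\ln|R|^2\ge\tfrac14\omega^2\eta\big[4\eta^2-3vX-(\omega-\tfrac2\omega)vY\big]\\
-O(\epsilon\omega^2\eta n^2+\mu\eta).
\end{multline}

\emph{Step 3: a storage function.} Let $S(Z)=\frac14(X^2+Y^2-XY/\omega)\ge0$ and $g=v-X$. The real and imaginary parts of $2\beta(Z-v)$ are $2(g-\omega Y)$ and $-2(\omega g+Y)$. By \eqref{eq:Z}, $S(Z')-S(Z)=\eta\dot S+O(\epsilon\eta n^2)$, where
\[
\dot S=\tfrac32Xg-\omega vY-\tfrac12Y^2+\tfrac1{2\omega}(X-g)Y .
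\]
Direct expansion gives
\begin{multline*}
4v^2-3vX-(\omega-\tfrac2\omega)vY-\dot S\\
=X^2+\tfrac72Xg+4g^2+\tfrac12Y^2+\tfrac1{2\omega}(3X+5g)Y .
\end{multline*}
This form in $(X,g,Y)$ is affine in $1/\omega$. By Sylvester's criterion, it is positive definite at $1/\omega=0$ and at $1/\omega=\frac12$. It is therefore uniformly positive definite for $\omega\ge2$. Adding $4(\eta^2-v^2)\ge0$, we see that the bracket in \eqref{eq:logR} is at least $\dot S+c'n^2$, for an absolute $c'>0$.

Now fix $\epsilon$ so small that the terms $O(\epsilon\omega^2\eta n^2)$ are absorbed. For absolute constants $c'',C'>0$ and for every value of $o$,
\[
\ln|R|^2\ge\tfrac14\omega^2\big(S(Z')-S(Z)\big)+c''\omega^2\eta^3-C'\mu\eta .
\]

\emph{Step 4: conclusion.} Sum over the rounds, and use $S\ge0$, $S(0)=0$ and Jensen's inequality:
\[
\ln|s^k/s^0|^2\ge rk\bar\tau\,(4c''a^3\bar\tau^2-C'\alpha).
\]
So there is an absolute constant $C_1$ such that
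\begin{equation}\label{eq:thr}
\bar\tau\ge C_1/(\ell\sqrt\kappa)\quad\Longrightarrow\quad|s^k|\ge|s^0|=2 .
\end{equation}
In this case $|d^k|\le|s^k|/2$ gives $|y_1^k|,|y_2^k|\ge\frac12$, and so $\nr{x^k}^2\ge\frac18\nr{x^0}^2$. In the opposite case, \eqref{eq:slow} gives the claim with $C=4C_1$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:sharp}}
It suffices to prove the three terms separately. Every round is a sweep, so Theorem~\ref{th:barrier} gives the term $\kappa^{3/2}$.

\emph{Latency.} Let $\varphi>0$, and consider the scalar game
\begin{equation}\label{eq:rot}
F_1=\alpha x_1+\ell_1x_2,\quad F_2=\alpha x_2-\ell_1x_1,\quad \ell_1^2=\ell^2-\alpha^2 .
\end{equation}
The matrix of a round has determinant $(1-\alpha\tau)^2$ if one agent sees the move of the other, and $(1-\alpha\tau)^2+\tau^2\ell_1^2$ otherwise. The second case has probability $1-(1-\varphi)^2\ge\varphi$. Minimizing over $\tau$, the expected determinant is at least $(1+\alpha^2/(\varphi\ell_1^2))^{-1}$. The rounds are independent, and the squared Frobenius norm of a $2\times2$ matrix is at least twice its determinant. Hence one of the two coordinate vectors, taken as initial point, gives a time constant of at least $\varphi(\kappa^2-1)$.

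\emph{Curvature coupling.} Let $\nu>0$. By \eqref{eq:thr}, we may assume $\tau\le C_1/(\ell\sqrt\kappa)$. Take the two complex coordinates of the previous proof, with $r=1$, $\omega=2$ and now $\mu=2\alpha/a$. From here on $\epsilon$ is fixed, so $\eta=a\tau=O(\sqrt\mu)$.

Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\zeta=d/s$, and add to both costs the function $a\vartheta H$, where
\[
H(s,d)=-|s|^2\,\im(\zeta^2)\,\chi(|\zeta|/\varrho),\qquad H(0,d)=0 .
\]
Here $\varrho=C_2\sqrt\mu\le1$ and $\vartheta=c_2\nu$. The absolute constant $C_2$ is chosen large below, and $c_2$ is then chosen small.

We have $H(s,d)=\varrho^2H_1(s,d/\varrho)$, where $H_1$ is a fixed function, homogeneous of degree two and smooth outside the origin. So $H$ has a Lipschitz gradient, and its second derivative in the direction $(\dot s,\dot d)$ is $O(\varrho^2|\dot s|^2+|\dot d|^2)$. The linear part of $F$ has the quadratic form $a(\mu\nr x^2+|d|^2)$. For small $c_2$, the new game is therefore $\alpha$-strongly monotone and $\ell$-Lipschitz, with curvature coupling at most $\nu$.

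Where $|\zeta|\le\varrho$, we have $\nabla_dH=-2\iu\bar\zeta s$ and $\nabla_sH=O(|\zeta|^2|s|)$. The gradients of agents $1$ and $2$ gain the terms $a\vartheta(\nabla_sH\pm\nabla_dH)$. If $o=\pm1$, the second mover evaluates its gradient at a point with
\[
\check s=s(1+O(\eta)),\qquad\check\zeta=\zeta-\tfrac12o\eta\gamma_++O(\eta^2+\eta|\zeta|).
\]
As long as $|\zeta|,|\check\zeta|\le\varrho$, a sweep gives
\[
\zeta'=(1+2\eta\beta)\zeta+O(\eta^2+\vartheta\eta|\zeta|).
\]
For small $\vartheta$, it follows that $|\zeta'|\le(1-\eta)|\zeta|+C_3\eta^2$, with $C_3$ independent of $C_2$ and $c_2$. Choose $C_2$ so that $\varrho\ge(C_3+2)\eta$, and start from $\zeta=0$. By induction, $|\zeta|\le C_3\eta$ and $|\check\zeta|\le\varrho$ in every round.

For $o=\pm1$, the new terms change $R=s'/s$ by
\[
2\iu o\vartheta\eta\,\overline{(\zeta-\check\zeta)}+O(\eta^3)=\vartheta\eta^2(2+\iu\mu)+O(\eta^3).
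\]
For $o=0$, they change it by $O(\eta^3)$. By \eqref{eq:R}, with $Z=O(\eta)$ and $\eta^2=O(\mu)$, in all cases
\[
|R|^2\ge1+4\vartheta\eta^2-O(\mu\eta).
\]
So the iterates do not converge unless $\vartheta\eta=O(\mu)$, that is, unless $\alpha\tau=O(1/(\nu\kappa^2))$. For such steps, \eqref{eq:slow} gives a time constant of at least a constant times $\nu\kappa^2$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop}}
(i) In the game \eqref{eq:rot}, $\ip{F(x)}{x}=\alpha\nr x^2$ and $\nr{F(x)}=\ell\nr x$. So each activation multiplies $\bE\nr x^2$ by $1+(\tau^2\ell^2-2\alpha\tau)/N\ge1-1/(N\kappa^2)$.

(ii) Let agents $1,2,3$ move in this order, with $x_i\in\bC$ and $F_i=a(x_i+\beta x_{i+1})$, where the indices are modulo $3$. Here $a/\ell$ is a small absolute constant, $\mu=\alpha/a$ and $\beta=-1+\mu+\iu$. The matrix of $F$ is circulant, hence normal, with eigenvalues $a(1+\beta e^{2\pi\iu j/3})$. For small $\mu$, their real parts are at least $\alpha$ and their moduli are at most $\ell$.

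With $\eta=a\tau$, the sequence $w_{3k+i}=x_i^k$ satisfies $w_{n+3}=(1-\eta)w_n-\eta\beta w_{n+1}$. This recursion has the solution $w_n=e^{n\xi}$ whenever $e^{3\xi}=1-\eta-\eta\beta e^\xi$. By the implicit function theorem, there is such a root with
\[
3\xi=-\eta(1+\beta)+\eta^2\Big(\frac{\beta(1+\beta)}3-\frac{(1+\beta)^2}2\Big)+O(\eta^3).
\]
Hence $3\,\re\,\xi=-\eta\mu+\eta^2(\frac16+O(\mu+\eta))\ge-\eta\mu+\eta^2/12\ge-3\mu^2$. Since $\mu=O(1/\kappa)$, the claim follows. \hfill$\blacksquare$

\end{document}
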